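# Towards Consistent Learning from an Unbounded Likelihood: a Case Study on Early-Stopped EM for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood is undefined for Gaussian mixtures with free covariances, because a component that shrinks onto one observation sends the likelihood to infinity. The standard remedies constrain the model or change the objective. This paper shows that stopping early is enough, and determines exactly when to stop. We study the nonparametric EM iteration through the data-algorithm compatibility of Xu et al. (2023). When EM starts from flat means and Wishart precisions, we prove that for **every** density on $\mathbb R^d$, the iterate at time $t_n$ is consistent in $L^1$ **if and only if** $t_n\to\infty$ and $t_n=o(n^{2/d})$. No smoothness, moment or entropy condition is needed. Far beyond this window, EM memorizes the sample, and we identify the form of its output. Initial laws with lighter tails lengthen the window and bring the rate of convergence within any prescribed power of $n$ of the minimax rate.

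## 1 Introduction

Gaussian mixtures fitted by likelihood are among the most widely used density models, although their training objective has no maximizer. Kiefer and Wolfowitz (1956) observed that a single component of vanishing variance, centered at a data point, makes the likelihood unbounded. One line of work repairs this with constraints or penalties (Hathaway, 1985; Chen and Tan, 2009). Another restricts the model to a slowly growing sieve (Geman and Hwang, 1982; Genovese and Wasserman, 2000).

Both lines analyze the maximizer of a modified problem and leave the training algorithm aside. Laird and Louis (1991) proposed a different kind of regularization: start EM from a smooth mixing distribution and stop it early. That method has been studied as a smooth substitute for a nonparametric maximum likelihood estimator which itself exists (Shen and Louis, 1999; Chae et al., 2017). We know of no consistency theorem for it when the likelihood is unbounded, where stopping must do all of the regularization. This leaves the following question.

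> *Can early stopping alone make EM consistent for unconstrained Gaussian mixtures, and for how many iterations may it run?*

The answer depends on the algorithm and cannot be read from the objective. In one dimension, if the initial standard deviation is uniform on $(0,1)$, the likelihood is infinite after one step (Example 4.1). If the initial precision has a Gamma law, the likelihood still diverges, but a long stretch of good iterates comes first.

Xu et al. (2023) studied a similar situation in overparameterized linear regression, where gradient descent may pass through good iterates on its way to a bad limit. Their idea is to study the whole set of times at which the risk is small, called the *compatibility region*. They control it by a time-variant bound with a free threshold and an effective dimension. We carry this idea to likelihood maximization.

Our contributions are the following.

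- We determine the compatibility regions of EM for unconstrained Gaussian mixtures. The condition is necessary and sufficient, and it is the same for every density (Theorem 4.1).
- We describe the memorization phase, and we prove polynomial rates of convergence before it (Theorems 4.1 and 4.2).
- Technically, we prove a time-variant bound that holds for every data set (Theorem 5.1). It rests on the fact that $t$ steps of EM produce a mixture of Bayes posteriors, each of which has seen only $t$ observations.

## 2 Related Works

**Unbounded Likelihoods** are usually handled by modifying the problem. Constrained and penalized estimators are consistent for finite mixtures (Hathaway, 1985; Chen and Tan, 2009). Sieve estimators have convergence rates under regularity assumptions (Genovese and Wasserman, 2000; Ghosal and van der Vaart, 2001). Seo and Lindsay (2013) smooth both the data and the model. Biernacki and Chrétien (2003) analyze how finite-component EM degenerates.

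**Nonparametric EM** reweights a continuum of components (Laird and Louis, 1991; Vardi and Lee, 1993). Csiszár and Tusnády (1984) proved convergence of its objective value, and we use their telescoping argument. Chae et al. (2017) study its convergence to the nonparametric maximum likelihood estimator and propose a stopping rule, which they evaluate by simulation. Mordant et al. (2026) discuss its early stopping in cryo-electron microscopy.

**Other Density Estimators** give our benchmarks. Devroye (1983) proved that a kernel estimate with bandwidth $b_n$ is consistent in $L^1$, for any density, exactly when $b_n\to0$ and $nb_n^d\to\infty$. Theorem 4.1 is a statement of the same kind for the running time of EM. Dirichlet process mixtures attain minimax rates up to logarithms (Shen et al., 2013).

**Early Stopping** has a developed theory for kernel regression (Yao et al., 2007), boosting (Bartlett and Traskin, 2007) and linear regression (Xu et al., 2023). Bonnaire et al. (2025) find a window between generalization and memorization in diffusion models.

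## 3 Preliminaries

### 3.1 Notations

**Data Distribution.** The points $X_1,X_2,\dots$ are i.i.d. with an arbitrary Lebesgue density $f$ on $\mathbb R^d$. We write $P_ng=\frac1n\sum_{i\le n}g(X_i)$. The density of $N(0,sI)$ is $\phi_s$, and $Z$ denotes a standard normal vector. The sample smoothed at variance $s$ is
$$q_s=\frac1n\sum_{i\le n}\phi_s(\cdot-X_i).$$

**Risk.** The risk of a density $g$ is $R(g)=\|g-f\|_1\in[0,2]$. We write $D$ for the Kullback–Leibler divergence, and $H^2(g,f)=\int(\sqrt g-\sqrt f)^2$.

**Algorithm.** An iterative algorithm maps $X_1,\dots,X_n$ to densities $f_1,f_2,\dots$. We suppress their dependence on $n$.

### 3.2 Definition of Compatibility

**Definition 3.1** (Xu et al., 2023). Nonempty sets $T_n$ of positive integers form a *compatibility region* if $\sup_{t\in T_n}R(f_t)\to0$ in probability. The distribution and the algorithm are *compatible* if such a region exists.

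## 4 Analysis of Unconstrained Gaussian Mixtures with EM

### 4.1 Preliminaries for Gaussian Mixtures

**Model.** A component $\theta=(\mu,\Lambda)$ consists of a mean and a positive definite precision matrix. Its density is
$$k_\theta(x)=(2\pi)^{-d/2}|\Lambda|^{1/2}e^{-(x-\mu)^\top\Lambda(x-\mu)/2}.$$
Its average precision is $\lambda=\operatorname{tr}\Lambda/d$.

**Algorithm.** Given a mixing measure $G_t$, set
$$f_t(x)=\int k_\theta(x)\,G_t(d\theta),\qquad G_t(d\theta\mid x)=\frac{k_\theta(x)G_t(d\theta)}{f_t(x)},\qquad \ell_t=P_n\log f_t .$$
The EM update is
$$G_{t+1}=\frac1n\sum_{i\le n}G_t(\cdot\mid X_i)=m_tG_t,\qquad m_t(\theta)=\frac1n\sum_{i\le n}\frac{k_\theta(X_i)}{f_t(X_i)}.$$
It contains no penalty, variance floor or step size.

**Initialization.** Fix $\nu\ge d$ and $p\ge1$, independently of $n$ and $f$. We take
$$G_0(d\theta)=d\mu\;\pi(d\Lambda),\qquad \pi(d\Lambda)\propto|\Lambda|^{(\nu-d-1)/2}\exp\Big(-\frac{d}{2p}\lambda^p\Big)d\Lambda,$$
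where $\pi$ is a probability measure. For $p=1$ it is the Wishart law with identity scale. Other scale matrices reduce to this one by a linear change of variables. The means are flat, so $f_0\equiv1$, and $G_t$ is a probability measure for every $t\ge1$.

**Two Scales.** We will compare
$$s_t=(\nu+t)^{-1/p}\qquad\text{and}\qquad r_n=n^{-2/d}.$$
The first is the finest variance that EM effectively reaches by time $t$. The second is the order of the squared distance between neighboring data points. Constants $C$ depend only on $d,\nu,p$ unless stated otherwise.

### 4.2 Main Theorems for Gaussian Mixtures with EM

**Theorem 4.1.** *Let $f$ be any density on $\mathbb R^d$. With probability one, the following hold simultaneously for all sequences $t_n\ge1$.*

1. *If $t_n\to\infty$ and $t_n=o(n^{2p/d})$, then $R(f_{t_n})\to0$.*
2. *If $t_n$ is bounded, or if $\liminf t_n/n^{2p/d}>0$, then $\liminf R(f_{t_n})>0$.*
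3. *If $t_n/n^{2p/d}\to\infty$, then $D(q_{s_{t_n}}\|f_{t_n})\to0$ and $R(f_{t_n})\to2$.*

*Consequently, $\{T_n\}$ is a compatibility region if and only if $\min T_n\to\infty$ and $\sup T_n=o(n^{2p/d})$.*

The proof is outlined in Section 5 and given in Appendix A. Since one event serves all sequences, part 1 covers every data-dependent stopping rule that stays in the window. Part 3 describes memorization: the output is asymptotically the law of a training point plus Gaussian noise that is much smaller than the spacing of the data.

Smoothness gives a rate. For $\beta>0$ and $L>1$, let $\mathcal F(\beta,L)$ consist of the densities $f=\rho\,\phi_1$ with $\rho\ge1/L$ and Hölder norm $\|\rho\|_{C^\beta}\le L$.

**Theorem 4.2.** *For all $n\ge3$, $t\ge1$ and $f\in\mathcal F(\beta,L)$,*
$$\mathbb E\,H^2(f_t,f)\le C\Big(t^{-\beta/(\beta+p)}+\frac{t^{d/(2p)}(\log n)^{2d+1}}{n}\Big),$$
*where $C$ may also depend on $\beta$ and $L$. At the best $t$ the bound is*
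$$O\big(n^{-2\beta/(2\beta+d+\beta d/p)}(\log n)^{2d+1}\big).$$

For every $\beta$, this exponent is within $d/(2p)$ of the classical minimax exponent $2\beta/(2\beta+d)$.

**Comparison with Other Initializations.** The light tail of $\pi$ cannot be replaced by a polynomial one.

**Example 4.1.** Let $\pi$ instead be any law with $\int|\Lambda|^{j/2}d\pi=\infty$ for some integer $j\geq1$. Then, on every sample, $\ell_t=\infty$ for some $t\le j$. Indeed, if the earlier likelihoods are finite, keeping only the term of $X_1$ in each $m_u$ gives
$$f_j(X_1)\ge a\int k_\theta(X_1)^{j+1}dG_0=a'\int|\Lambda|^{j/2}d\pi=\infty$$
for some $a,a'>0$. For $d=1$ and a standard deviation uniform on $(0,1)$, one can take $j=1$.

## 5 Proof Sketch and Techniques

### 5.1 A Time Variant Bound

Let
$$h(s)=-\int q_s\log q_s,\qquad \mathcal I(s)=h(s)-\frac d2\log(2\pi es).$$
Thus $\mathcal I(s)$ is the mutual information between a uniform index $N\in\{1,\dots,n\}$ and $X_N+\sqrt sZ$, with the sample held fixed. Adding independent noise shows that $h$ is nondecreasing and $\mathcal I$ is nonincreasing.

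**Definition 5.1** (Effective Dimension). For $s>0$ and $c>1$, let
$$d_{\rm eff}(s,c)=\frac{\mathcal I(s/c)-\mathcal I(cs)}{\log c}=d-\frac{h(cs)-h(s/c)}{\log c}\in[0,d].$$

This is a finite-scale version of the information dimension of Rényi (1959), applied to the sample.

**Theorem 5.1** (Time Variant Bound). *For every data set, every $t\ge1$ and every $c\in(1,1/s_t]$,*
$$D(q_{s_t/c}\|f_t)\le\frac dc+\big(d-d_{\rm eff}(s_t,c)\big)\log c+\frac{C\log 2t}{t}.$$

The proof compares two estimates of the training likelihood. On the variance side, the components of $G_t$ have average precision at most $1/s_t$ in expectation. Jittering the data at variance $s_t/c$ therefore costs little likelihood. On the bias side, EM has had enough time to compete with components of variance $cs_t$.

Each estimate contains an entropy that may diverge with $n$. Only their difference enters the bound, and it is at most $d\log c$. This is why no tail or entropy assumption is needed. The free parameter $c$ plays the part of the threshold $c(t,n)$ of Xu et al. (2023).

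### 5.2 Varying $t$, Away from the Critical Scale

**Lemma 5.1.** *With probability one, the following hold for every fixed $c>1$ and every positive sequence $s=s(n)\to0$.*

1. *If $s/r_n\to\infty$, then $R(q_s)\to0$ and $d_{\rm eff}(s,c)\to d$.*
2. *If $s/r_n\to0$, then $R(q_s)\to2$ and $d_{\rm eff}(s,c)\to0$.*

The first case and Theorem 5.1 give consistency. In the second case, we average the upper and lower likelihood bounds along the trajectory. Their constants agree exactly, which forces $f_t$ to approach $q_{s_t}$.

### 5.3 Varying $t$, At the Critical Scale

When $s_t\asymp r_n$, a positive fraction of the sample lies in accidental clusters of any fixed size. EM can gain a constant amount of likelihood by fitting these clusters. An iterate close to $f$ is almost constant at this scale and cannot realize the gain. Hence EM is inconsistent at time $\tau n^{2p/d}$, however small the constant $\tau>0$ is.

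## 6 Conclusion

EM on the unmodified Gaussian mixture likelihood is compatible with every density. Its compatibility region is determined by the dimension and the tail of the initial law, and it ends in memorization.

Two questions remain. We have not shown that the rate in Theorem 4.2 is sharp for fixed $p$, and it is slower than the rate of Dirichlet process mixtures by a power that vanishes as $p$ grows. Also, our results concern exact EM over the continuum of components. They do not cover the finite-component version that moves means and covariances.

# Supplementary Materials

## A Proofs for the Main Results

Sections A.1–A.3 prove Theorem 5.1. Sections A.4 and A.5 prove Theorem 4.1, and Section A.6 proves Theorem 4.2.

### A.1 Preliminaries

**Lemma A.1.** *For all $t\ge0$ and $x$, we have $0<f_t(x)<\infty$. Under $G_t(\cdot\mid x)$, the variable $d\lambda^p/(2p)$ is stochastically dominated by a Gamma variable with shape $d(\nu+t)/(2p)$ and scale one. In particular,*
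$$\int\lambda\,G_t(d\theta\mid x)\le\frac1{s_t}.$$
*For integers $t,j\ge1$, we also have $(\int\lambda^jdG_t)^{1/j}\le C(t+j)^{1/p}$.*

*Proof.* We argue by induction on $t$. Expanding $m_0\cdots m_{t-1}$ shows that $k_\theta(x)G_t$ is a finite positive combination of measures $k_\theta(x_0)\cdots k_\theta(x_t)G_0$. Integrating $\mu$ out of one such measure leaves a density proportional to
$$|\Lambda|^{(\nu+t-d-1)/2}\,e^{-d\lambda^p/(2p)}\,e^{-\operatorname{tr}(W\Lambda)/2},$$
where $W\succeq0$ is the scatter matrix of $x_0,\dots,x_t$ about their mean. Its integral is positive and finite.

Write $\Lambda=\lambda A$ with $\operatorname{tr}A=d$. The Jacobian is proportional to $\lambda^{d(d+1)/2-1}$. Given $A$, the density of $\lambda$ is therefore proportional to
$$\lambda^{d(\nu+t)/2-1}\,e^{-d\lambda^p/(2p)}\,e^{-\lambda\operatorname{tr}(WA)/2}.$$
Without the last factor, $d\lambda^p/(2p)$ has exactly the stated Gamma law. That factor is nonincreasing in $\lambda$, so it makes the law stochastically smaller. Domination is preserved under mixing.

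It follows that $\int\lambda^pG_t(d\theta\mid x)\le\nu+t$, and Jensen's inequality gives the first moment bound. For the second, $G_t$ is an average of the measures $G_{t-1}(\cdot\mid X_i)$, and a Gamma variable of shape $\alpha$ has $j$-th moment at most $(\alpha+j)^j$. ∎

Since $|\Lambda|^{1/2}\le\lambda^{d/2}$, each $f_t$ is bounded and continuous. It is also bounded below by a multiple of a Gaussian density, so $|\log f_t|$ grows at most quadratically.

We will use the ascent property of EM. For $t\ge1$, Jensen's inequality gives
$$\ell_{t+1}-\ell_t=\frac1n\sum_i\log\int m_t\,dG_t(\cdot\mid X_i)\ge D(G_{t+1}\|G_t)\ge0.\tag{1}$$

### A.2 Proof for the Variance Bound

For a positive function $g$, put
$$\Delta g(x,z)=\log g(x)-\tfrac12\log g(x+z)-\tfrac12\log g(x-z).$$

**Lemma A.2.** *For $t\ge1$ and $s>0$,*
$$\Delta f_t(x,z)\le\frac{d|z|^2}{2s_t},\qquad \Delta q_s(x,z)\le\frac{|z|^2}{2s},$$
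*and*
$$\ell_t\le\int q_s\log f_t+\frac{ds}{2s_t}=-h(s)-D(q_s\|f_t)+\frac{ds}{2s_t}.\tag{2}$$

*Proof.* We have $\sqrt{k_\theta(x+z)k_\theta(x-z)}=k_\theta(x)e^{-z^\top\Lambda z/2}$. Let $M(x)=\int\Lambda\,G_t(d\theta\mid x)$. The Cauchy–Schwarz and Jensen inequalities give
$$\sqrt{f_t(x+z)f_t(x-z)}\ge f_t(x)\,e^{-z^\top M(x)z/2}.$$
So $\Delta f_t(x,z)\le z^\top M(x)z/2$, and $\operatorname{tr}M(x)\le d/s_t$ by Lemma A.1. This proves the first bound. The same argument with $\Lambda=I/s$ proves the second. For (2), put $x=X_i$ and $z=\sqrt sZ$ in the matrix bound, and average over $i$ and $Z$. ∎

### A.3 Proof for the Bias Bound

The next lemma combines the variational bound of Neal and Hinton (1998) with the telescoping argument of Csiszár and Tusnády (1984). The flat start makes the usual initialization cost of the means cancel.

**Lemma A.3.** *Let $t\ge1$, $0<v\le1$, $S\subseteq\{1,\dots,n\}$ and $w=|S|/n$. For $i\in S$, let $U_i$ be a bounded positive density with finite second moment. Set*
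$$\bar U=\frac1n\sum_{i\in S}U_i,\qquad K=\frac1n\sum_{i\in S}D\big(U_i\,\|\,\phi_v(\cdot-X_i)\big).$$
*Then*
$$\frac1t\sum_{u=1}^t\frac1n\sum_{i\in S}\log f_u(X_i)\ge\int\bar U\log\bar U-\Big(1+\frac1t\Big)K-\frac{wd\,v^{-p}}{2pt}-\frac{C\log2t}t.\tag{3}$$

*Proof.* We may assume that $S$ is nonempty. Let $\pi'$ be the uniform law on
$$\Big\{\Lambda:\ \big(1-\tfrac1{2t}\big)I\preceq v\Lambda\preceq I\Big\}.$$
On this set, $k_\theta(x)\ge e^{-d/(2t)}\phi_v(x-\mu)$. The volume of the set is a constant times $(tv)^{-d(d+1)/2}$. The density of $\pi$ on it is at least $C^{-1}v^{-d(\nu-d-1)/2}e^{-dv^{-p}/(2p)}$. Since $v\le1$,
$$D(\pi'\|\pi)\le\frac{d\,v^{-p}}{2p}+C\log2t .$$

Let $Q=\bar U(\mu)d\mu\otimes\pi'$, which has mass $w$, and let $E=\int\bar U\log\bar U$. Drop the terms outside $S$ from $m_u$, and apply Jensen's inequality with weights $U_i(\mu)/(n\bar U(\mu))$:
$$\log m_u(\theta)\ge\sum_{i\in S}\frac{U_i(\mu)}{n\bar U(\mu)}\log\frac{k_\theta(X_i)\,\bar U(\mu)}{U_i(\mu)f_u(X_i)} .$$
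Integrating against $Q$ gives, for every $u\ge0$,
$$\int\log m_u\,dQ\ge E-K-\frac d{2t}-\frac1n\sum_{i\in S}\log f_u(X_i).\tag{4}$$

Because $G_{t+1}$ has mass one, Jensen's inequality also gives
$$\sum_{u=0}^t\int\log m_u\,dQ=\int\log\frac{dG_{t+1}}{dG_0}\,dQ\le\int\log\frac{dQ}{dG_0}\,dQ+w\log\frac1w .$$
The right side is at most $E+wD(\pi'\|\pi)+1$. Sum (4) over $0\le u\le t$ and use $f_0\equiv1$. One copy of $E$ cancels, and dividing by $t$ proves (3). ∎

*Proof of Theorem 5.1.* Apply (3) to the whole sample with $v=cs_t$ and $U_i=\phi_v(\cdot-X_i)$. Then $K=0$ and $v^{-p}/t\le1/c+\nu/t$. By (1),
$$\ell_t\ge-h(cs_t)-\frac d{2c}-\frac{C\log2t}t .$$
Combine this with (2) at $s=s_t/c$. ∎

### A.4 Proof for the Effective Dimension

**Lemma A.4.** *The following hold with probability one, where $c,M,j$ range over the positive integers.*

(a) $\lim_{c\to\infty}\limsup_n\|q_{cr_n}-f\|_1=0$.

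(b) *For each $c$,* $\lim_{M\to\infty}\limsup_n\int(q_{r_n/c}-Mf)_+=0$.

(c) *Let $\epsilon_{n,c}$ be the fraction of sample points that have another sample point within distance $\sqrt{r_n}/c$. Then $\lim_{c\to\infty}\limsup_n\epsilon_{n,c}=0$.*

(d) *There are a number $L\ge1$, a set $A$ on which $\sup_{v>0}f*\phi_v\le L$, and numbers $w_j>0$, all depending only on $f$, with the following property. For each $j$ and all large $n$, at least $w_jn$ cubes of the grid with side $\sqrt{r_n}$ contain $j$ or more sample points that lie in $A$.*

*Proof.* Changing one sample point changes each statistic by $O(1/n)$, after the count in (d) is divided by $n$. For (c), this holds because a point can be the only close neighbor of at most $3^d$ others. By McDiarmid's inequality and the Borel–Cantelli lemma, it suffices to prove the claims for expectations.

Let $s=\gamma r_n$ with $\gamma>0$ fixed. We have $\phi_s^2=(4\pi s)^{-d/2}\phi_{s/2}$ and $ns^{d/2}=\gamma^{d/2}$. Hence, at every Lebesgue point $x$ of $f$,
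$$\mathbb Eq_s(x)\to f(x),\qquad\limsup_n\operatorname{Var}q_s(x)\le\gamma^{-d/2}f(x).$$

(a) Use $\|q_s-f\|_1=2\int(f-q_s)_+$, whose integrand is at most $f$. By the reverse Fatou lemma, the upper limit of the expectation is at most $2\int\min\{f,(c^{-d/2}f)^{1/2}\}$. This tends to zero as $c\to\infty$.

(b) We have $\int(q_s-Mf)_+=1-\int\min\{q_s,Mf\}$. Where $f>0$, also $\min\{q_s,Mf\}\ge q_s-q_s^2/(Mf)$. By Fatou's lemma, the upper limit of the expectation is at most
$$1-\int\Big(f-\frac{f+c^{d/2}}M\Big)_+,$$
which tends to zero as $M\to\infty$.

(c) The expectation is at most $\int f(x)\min\{1,\,n\Pr(|X_1-x|\le\sqrt{r_n}/c)\}\,dx$. By Lebesgue differentiation, this tends to $\int f\min\{1,Cc^{-d}f\}$, which tends to zero as $c\to\infty$.

(d) The supremum $\sup_vf*\phi_v$ is finite at every Lebesgue point. Choose $L\ge1$ and a bounded set $A$ of probability $\alpha>0$ on which it is at most $L$. Then $f\le L$ almost everywhere on $A$, so the part of $A$ in any grid cube has probability at most $L/n$.

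At most $bn$ cubes meet $A$, for a constant $b$. The parts of probability below $\alpha/(2bn)$ carry at most $\alpha/2$ in total. Hence at least $\alpha n/(2L)$ parts have probability at least $\alpha/(2bn)$. By the Poisson limit of the binomial law, each receives $j$ or more points with probability bounded away from zero for large $n$. ∎

From now on we fix an outcome in the event of Lemma A.4. The arguments that use it are deterministic and apply along any subsequence of $n$.

**Lemma A.5.** *Let $s,v>0$ depend on $n$, with $v\to0$ and*
$$\lim_{M\to\infty}\limsup_n\int(q_s-Mf)_+=0.$$
*Let $g_n$ be positive densities whose logarithms grow at most quadratically. Suppose that $\|g_n-f\|_1\to0$ and $\Delta g_n(x,z)\le b|z|^2/v$ for a fixed $b$. Then*
$$\int q_s\log g_n\le-h(v)+o(1).$$

*Proof.* Fix $z$. By continuity of translations in $L^1$, the functions $g_n$ and $g_n(\cdot\pm\sqrt vz)$ all converge to $f$ in $L^1$. Hence $\Delta g_n(\cdot,\sqrt vz)\to0$ in probability under $f(x)dx$.

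Put $\delta_n(x)=\mathbb E_Z[\Delta g_n(x,\sqrt vZ)]_+\le bd$. Dominated convergence gives $\int f\delta_n\to0$. Since
$$\int q_s\delta_n\le M\int f\delta_n+bd\int(q_s-Mf)_+,$$
also $\int q_s\delta_n\to0$. By the symmetry of $Z$,
$$\int q_s\log g_n\le\int q_{s+v}\log g_n+\int q_s\delta_n .$$
By Gibbs' inequality, the first term on the right is at most $-h(s+v)\le-h(v)$. ∎

*Proof of Lemma 5.1.* Suppose first that $s/r_n\to\infty$. For each integer $a$ and all large $n$, convolution gives
$$\|q_s-f\|_1\le\|q_{ar_n}-f\|_1+\|f*\phi_{s-ar_n}-f\|_1 .$$
Lemma A.4(a) yields $R(q_s)\to0$, and likewise $R(q_{s/c})\to0$. Apply Lemma A.5 with $g_n=q_{s/c}$ and the scales $s/c$ and $cs$. Lemma A.2 supplies the bound on $\Delta g_n$. We obtain $h(cs)-h(s/c)\to0$, which is $d_{\rm eff}(s,c)\to d$.

Now suppose that $s/r_n\to0$. For fixed $b$, the union of the balls of radius $b\sqrt s$ around the data has volume $o(1)$, and hence $f$-mass $o(1)$. Its $q_s$-mass is at least $\Pr(|Z|\le b)$. Letting $b\to\infty$ shows $R(q_s)\to2$.

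Fix an integer $a$. Call a point *crowded* if another point lies within $\sqrt{r_n}/a$ of it, and *isolated* otherwise. Apply the chain rule for mutual information to the indicator that $X_N$ is crowded. This splits $\mathcal I(s/c)-\mathcal I(cs)$ into three contributions.

- The indicator contributes at most the binary entropy of $\epsilon_{n,a}$.
- The crowded points contribute at most $\epsilon_{n,a}\,d\log c$, because the effective dimension of any subsample is at most $d$.
- The isolated points contribute at most the conditional entropy of $N$ given $Y=X_N+\sqrt{cs}Z$, when $N$ is uniform on the isolated points.

With sums over isolated points, this last entropy is
$$\mathbb E\log\Big(1+\sum_{j\ne N}\frac{\phi_{cs}(Y-X_j)}{\phi_{cs}(Y-X_N)}\Big)\le2\max_i\sum_{j\ne i}e^{-|X_i-X_j|^2/(8cs)}.$$
Here we used $\log(1+\sum y_j)\le2\sum\sqrt{y_j}$. By a packing bound, the right side is at most
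$$2\sum_{l\ge1}(2l+3)^d\,e^{-l^2r_n/(8ca^2s)},$$
which tends to zero. Let $n\to\infty$ and then $a\to\infty$, using Lemma A.4(c). ∎

### A.5 Proof of Compatibility Results

Write $t=t_n$, and note that
$$s_t/r_n=\big(n^{2p/d}/(\nu+t)\big)^{1/p}.$$

**Step 1: consistency.** In part 1 of Theorem 4.1, we have $s_t\to0$ and $s_t/r_n\to\infty$. For fixed $c>1$, Lemma 5.1, Theorem 5.1 and Pinsker's inequality give
$$\limsup_n R(f_t)\le\sqrt{2d/c}.$$
Let $c\to\infty$.

**Step 2: memorization.** In part 3, we have $s_t/r_n\to0$. By Lemma 5.1 and the monotonicity of $\mathcal I$, every fixed $a>0$ satisfies
$$h(as_t)-h(s_t)\to\tfrac d2\log a.\tag{5}$$
Put $B_u=-h(s_u)+d/2$. By (2),
$$B_u-\ell_u\ge D(q_{s_u}\|f_u)\ge0.$$

Apply (3) to the whole sample with $v=s_t$ and $U_i=\phi_{s_t/c}(\cdot-X_i)$. Then $K=\frac d2(\log c+1/c-1)$, and (5) gives
$$\frac1t\sum_{u=1}^t\ell_u\ge B_t-\frac d{2c}-\frac d{2p}-o(1).\tag{6}$$

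The monotonicity of $h$ and $\mathcal I$ implies, for $1\le u\le t$,
$$0\le B_t-B_u\le\frac d{2p}\log\frac tu.\tag{7}$$
For $y\in(0,1)$ and $u=\lceil yt\rceil$, we have $s_u/s_t\to y^{-1/p}$. So (5) and monotonicity give $B_t-B_u\to\frac d{2p}\log(1/y)$. By Fatou's lemma,
$$\liminf_n\frac1t\sum_{u=1}^t(B_t-B_u)\ge\frac d{2p}\int_0^1\log\frac1y\,dy=\frac d{2p}.$$
Combining this with (6) and letting $c\to\infty$, we find that $\frac1t\sum_{u=1}^t(B_u-\ell_u)\to0$.

The terms of this sum are nonnegative. Hence, for each $\delta\in(0,1)$, there are times $u\in[(1-\delta)t,t]$ with $B_u-\ell_u\to0$. By (1) and (7),
$$D(q_{s_t}\|f_t)\le B_t-\ell_t\le B_u-\ell_u+\frac d{2p}\log\frac1{1-\delta}.$$
Letting $\delta\to0$ proves $D(q_{s_t}\|f_t)\to0$. Pinsker's inequality and Lemma 5.1 then give $R(f_t)\to2$.

**Step 3: the critical scale.** Suppose that $\liminf t/n^{2p/d}>0$ and that $R(f_t)\to0$ along a subsequence. Pass to a further subsequence on which $s_t/r_n\to\gamma\in[0,\infty)$. Step 2 excludes $\gamma=0$.

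Fix an integer $c$, and put $v=cr_n$ and $s=r_n/c$. By Lemmas A.2 and A.4(b), Lemma A.5 applies to $g_n=f_t$. Together with (2), it gives
$$\ell_t\le-h(v)+\frac d{2c\gamma}+o(1).\tag{8}$$

We now prove a conflicting lower bound. Take $A$ and $L$ from Lemma A.4(d), and choose an integer $j$, independent of $c$, with
$$\log j\ge3d+d\gamma^p+\log L+2 .$$
From each grid cube that contains at least $j$ sample points in $A$, select exactly $j$ of those points. Let $S$ be the set of selected indices, so that $w=|S|/n\ge w_j$ for large $n$. Write
$$q^S_a=\frac1n\sum_{i\in S}\phi_a(\cdot-X_i).$$

For $i\in S$, the $j$ selected points in the cube of $X_i$ give
$$q^S_{r_n}(X_i+\sqrt{r_n}z)\ge j(2\pi)^{-d/2}e^{-|z|^2-d}.$$
Averaging the logarithm over $i\in S$ and $z=Z$ yields
$$\int q^S_{r_n}\log q^S_{r_n}\ge w(\log j-3d).\tag{9}$$

Each cube has volume $1/n$ and contains at most $j$ selected points. Since $v\ge r_n$, the supremum of $\phi_v(x-\cdot)$ on a cube is at most $C$ times the infimum of $\phi_{2v}(x-\cdot)$ there. Hence $q_v^S\le Cj$. The definition of $A$ also gives $\int q_v^Sf\le wL$.

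Use the convexity of $y\log y$, and then the inequality $1+\log y\le\log L+y/L$:
$$\begin{aligned}
\int q_v^{S^c}\log q_v^{S^c}&\ge-h(v)-\int q_v^S(1+\log q_v)\\
&\ge-h(v)-w(\log L+1)-Cj\|q_v-f\|_1.
\end{aligned}\tag{10}$$

Apply (3) to $S$ at variance $r_n$ and to $S^c$ at variance $v$. In both cases take $U_i$ to be the Gaussian density centered at $X_i$ with that variance, so that $K=0$. Note that $r_n^{-p}/t\to\gamma^p$. Adding the two bounds, and using (1), (9), (10) and the choice of $j$, gives
$$\ell_t\ge-h(v)+w_j-Cj\|q_{cr_n}-f\|_1-\frac{d\gamma^p}c-o(1).$$
By Lemma A.4(a), this contradicts (8) when $c$ is large.

**Step 4: bounded times.** Define population iterates by $\bar G_0=G_0$ and
$$\bar G_{t+1}=\int\bar G_t(\cdot\mid x)f(x)\,dx,$$
with mixture densities $\bar f_t$. We claim that, almost surely, $G_t\to\bar G_t$ in total variation for each fixed $t\ge1$.

For $t=1$, this is the strong law of large numbers in the separable Banach space $L^1(G_0)$. Suppose it holds for $t$. The moment bounds of Lemma A.1 pass to $\bar G_t$, and Cauchy–Schwarz gives $\int|\Lambda|^{1/2}\,d|G_t-\bar G_t|\to0$. Since $\bar f_t$ is positive and continuous, $G_t(\cdot\mid x)\to\bar G_t(\cdot\mid x)$ in total variation, uniformly for $x$ in compact sets. The empirical measures are almost surely tight. The strong law applied to $\bar G_t(\cdot\mid X_i)$ therefore proves the claim for $t+1$.

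It follows that $R(f_t)\to R(\bar f_t)$, and it remains to show $\bar f_t\ne f$. The Markov kernel
$$\mathcal K_t(x,y)=\int k_\theta(y)\,\bar G_t(d\theta\mid x)$$
is strictly positive, maps $f$ to $\bar f_{t+1}$, and preserves $\bar f_t$.

Suppose that $\bar f_{t+1}=f$ with $t\ge1$. Then $f-\bar f_t$ has integral zero and is fixed by $\mathcal K_t$. A strictly positive Markov kernel strictly decreases the $L^1$ norm of any function that takes both signs. So $\bar f_t=f$, and by descent $\bar f_1=f$.

But $\bar f_1=f*g$ for a probability density $g$. The characteristic function of $f$ is nonzero near the origin, while that of $g$ has modulus less than one away from the origin. Thus $f*g\neq f$, a contradiction.

**Putting things together.** Steps 1 and 2 prove parts 1 and 3, and Steps 3 and 4 prove part 2. If $\{T_n\}$ satisfies the two stated conditions, apply part 1 to a maximizer of the risk in $T_n$. If it does not, then along a subsequence we can choose deterministic $t_n\in T_n$ satisfying a hypothesis of part 2. The risk at these times has a positive lower limit almost surely, which excludes convergence to zero in probability. This proves Theorem 4.1. ∎

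### A.6 Proof of the Rate

In this section, constants may also depend on $\beta$ and $L$. We may assume $t^{d/(2p)}\le n$, since $H^2\le2$.

**Bias.** We correct $\rho$ by iterated differences, following an idea used by Kruijer et al. (2010). For $v\le1/2$, let $T$ denote convolution with $\phi_{v/(1-v)}$. Fix an integer $m>\beta/2$, and put
$$\tilde\rho=\sum_{j=0}^{m-1}(1-T)^j\rho,\qquad\text{so that}\qquad T\tilde\rho=\rho-(1-T)^m\rho .$$
The operator $(1-T)^m$ annihilates polynomials of degree less than $2m$. Taylor's theorem gives
$$\|T\tilde\rho-\rho\|_\infty\le Cv^{\beta/2},\qquad\|\tilde\rho-\rho\|_\infty\le Cv^{\min\{\beta,1\}/2}.$$

For $v$ at most a small constant $v_0$, we can therefore define a positive density
$$U(\mu)\propto\phi_{1-v}(\mu)\,\tilde\rho\big(\mu/(1-v)\big),$$
and $\|U\|_\infty\le C$. Gaussian conditioning shows that $g=U*\phi_v$ is proportional to $\phi_1T\tilde\rho$. Hence $\|g/f-1\|_\infty\le Cv^{\beta/2}\le1/2$, and
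$$D(f\|g)\le\int\frac{(f-g)^2}g\le Cv^\beta .$$

Apply (3) to the whole sample with $U_i=U\phi_v(X_i-\cdot)/g(X_i)$. Here $K=\int\bar U\log U-P_n\log g$. Gibbs' inequality gives $\int\bar U\log\bar U-K\ge P_n\log g$. Also $\mathbb EK\le C$, because $U\le C$ and $g\ge\phi_1/(2L)$. Taking $v=v_0t^{-1/(\beta+p)}$ and using (1), we obtain
$$\int f\log f-\mathbb E\ell_t\le C\Big(v^\beta+\frac{v^{-p}+\log2t}t\Big)\le Ct^{-\beta/(\beta+p)}.\tag{11}$$

**Variance.** We use upper brackets, as in Wong and Shen (1995). Let $J=\lceil3\log n\rceil$. For a unit vector $a$, Fourier inversion bounds the $j$-th directional derivative by
$$|\partial_a^jk_\theta|\le j!\,|\Lambda|^{1/2}(a^\top\Lambda a)^{j/2}.$$
By Lemma A.1, on every sample,
$$|\partial_a^jf_t|\le j!\,M^{j+d}\quad(0\le j\le J),\qquad M=C(t+J)^{1/(2p)}.$$
In particular, $f_t\le M^d\le Cn$.

Divide $\mathcal B=[-4\sqrt{\log n},4\sqrt{\log n}]^d$ into at most $C(M\sqrt{\log n})^d$ cubes of diameter at most $1/(eM)$. On each cube, the Taylor polynomial of degree $J-1$ approximates $f_t$ within $M^de^{-J}\le Cn^{-2}$. These piecewise polynomials lie in a sup-norm ball of radius $Cn$, in a space of dimension at most $C(MJ\sqrt{\log n})^d$.

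Take an $n^{-2}$-net of this ball. Replace each element by its absolute value plus $Cn^{-2}$, and extend it by the constant $Cn$ outside $\mathcal B$. This gives a deterministic family $\mathcal G$ of positive functions with
$$\log|\mathcal G|\le Ct^{d/(2p)}(\log n)^{2d+1}.$$
On every sample, some $\bar g\in\mathcal G$ satisfies $\bar g\ge f_t$ everywhere and $\bar g\le f_t+Cn^{-2}$ on $\mathcal B$.

Write $\alpha(\bar g)=\int\sqrt{\bar gf}$. Since $f\le L\phi_1$, we have $\int\sqrt f\le C$ and $\int_{\mathcal B^c}\sqrt f\le Cn^{-4}$. The bracket of $f_t$ therefore satisfies
$$\log\alpha(\bar g)\le\alpha(\bar g)-1\le-\tfrac12H^2(f_t,f)+C/n .$$

For each fixed $\bar g$, the variable $\alpha(\bar g)^{-n}\prod_i\sqrt{\bar g(X_i)/f(X_i)}$ has mean one. Bounding a maximum by a sum and applying Jensen's inequality gives
$$\mathbb E\max_{\bar g\in\mathcal G}\Big[\tfrac12P_n\log\frac{\bar g}f-\log\alpha(\bar g)\Big]\le\frac{\log|\mathcal G|}n .$$
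Evaluating the expression at the bracket of $f_t$ yields
$$\mathbb EH^2(f_t,f)\le\int f\log f-\mathbb E\ell_t+\frac{2\log|\mathcal G|+C}n .$$
Together with (11), this proves the bound in Theorem 4.2. The stated rate follows by taking $t=\lceil n^{2(\beta+p)/(2\beta+d+\beta d/p)}\rceil$. ∎
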